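\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\MCMCABC}{\texttt{ABC-MCMC}\xspace}
\newcommand{\PaSS}{\texttt{ABC-PaSS}\xspace}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\sobs}{\boldsymbol{s}_{obs}}
\newcommand{\tobs}{\boldsymbol{t}_{i,obs}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{thm}{Theorem}

\title{A likelihood-free proof for likelihood-free inference\\ in high-dimensional models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood-free Markov chain Monte Carlo can be extended to models with many parameters by changing one parameter at a time and matching only a statistic sufficient for that parameter. Kousathanas \textit{et al.} proved that, at zero tolerance, the joint posterior is stationary for this sampler. Here we give a simpler proof. We draw a parameter from the prior, propose a move, simulate at both values, and pass the outcome through three filters. Applied in one order, the filters select the accepted moves of the sampler started from the posterior. Applied in the opposite order, each of them treats the two values alike. The theorem follows, together with reversibility, without writing down a likelihood, a posterior density or a transition kernel, and without appeal to the validity of any other sampler.
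\end{abstract}

\renewcommand{\abstractname}{Significance Statement}
\begin{abstract}
A sampler that compares only part of the data at each step can still preserve the posterior given all of it. We explain this by a thought experiment in which the full data are compared last. By then the current and the proposed parameter have passed the same test, and sufficiency says that the final comparison cannot favor either of them.
\end{abstract}

\newpage

Approximate Bayesian Computation (ABC) makes inference possible in models that are easy to simulate but whose likelihood is out of reach. Consider such a model, with parameters $\bth=(\theta_1,\ldots,\theta_n)$, prior $\pi(\bth)$ and summary statistics $\bs$ whose observed value is $\sobs$. If we draw $\bth$ from the prior, simulate $\bs$, and keep the draw only when $\bs=\sobs$, the values kept follow the posterior $\pi(\bth|\bs=\sobs)$. This is the definition of a conditional distribution, read as an algorithm \cite{rubin,tavare}.

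The \MCMCABC sampler of Marjoram \textit{et al.} \cite{marjoram} replaces independent draws by local moves, but it still has to match all statistics at once. Kousathanas \textit{et al.} \cite{kousathanas} removed this requirement with ABC with Parameter Specific Statistics (\PaSS), in which each parameter is moved separately and tested against a statistic of its own. Their main result, Theorem 1 of \cite{kousathanas}, states that the joint posterior remains stationary if these statistics are sufficient and are matched exactly.

The literature offers three approaches to results of this kind. The first, taken in \cite{marjoram,kousathanas}, verifies detailed balance by calculation. One writes out the transition kernel, assumes that the Hastings ratio is at most one, inserts Bayes' formula, and, for \PaSS, factorizes the likelihood at the current value and reassembles it at the proposed one. The second adds the simulated data to the state and recognizes \MCMCABC as a Metropolis--Hastings chain in whose acceptance ratio the likelihoods cancel \cite{wilkinson,marin}. For \PaSS this needs a further argument, since the condition imposed on the simulated data changes from one parameter to the next. The third uses sufficiency to identify the full conditional distributions of the posterior, as observed in work on likelihood-free Gibbs samplers \cite{clarte,rodrigues}. One can then apply the theorem of Marjoram \textit{et al.} to each full conditional and integrate over the other parameters. The last two approaches thus rest on the validity of another sampler, whose proof contains the detailed balance calculation.

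\section*{Stationarity without likelihoods}

Here we start from the prior and postpone conditioning on the data, which makes that calculation unnecessary. We first recall the setting of \cite{kousathanas}.

For each $i$, let $\bT_i=\bT_i(\bs)$ be a function of the statistics, put $\tobs=\bT_i(\sobs)$, and write $\bth_{-i}$ for the parameters other than $\theta_i$. The statistic $\bT_i$ is \textit{sufficient} for $\theta_i$ if the law of $\bs$ given $\bT_i$ involves $\bth$ only through $\bth_{-i}$. As in \cite{kousathanas}, this is needed only at the observed value:
\begin{equation}\label{suff}
\Prob(\bs=\sobs\,|\,\bT_i=\tobs,\bth)=g_i(\bth_{-i})
\end{equation}
for some function $g_i$. One iteration of \PaSS takes the state $\bth^{(t)}=\bth$ to $\bth^{(t+1)}$ as follows.

\begin{enumerate}
\item Pick an index $i$, with fixed probabilities $p_1,\ldots,p_n$.
\item Draw $\bth'$ from a proposal $q_i(\cdot|\bth)$ that leaves $\bth_{-i}$ unchanged.
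\item Simulate statistics $\bs'$ at $\bth'$ and test whether $\|\bT_i(\bs')-\tobs\|\le\delta_i$.
\item Toss a coin that shows heads with probability
\[
h(\bth,\bth')=\min\left(1,\frac{\pi(\bth')q_i(\bth|\bth')}{\pi(\bth)q_i(\bth'|\bth)}\right).
\]
\item If the test succeeds and the coin shows heads, set $\bth^{(t+1)}=\bth'$. In all other cases set $\bth^{(t+1)}=\bth$.
\end{enumerate}

A random pair is \textit{exchangeable} if swapping its two members does not change its law.

\begin{thm}[Kousathanas \textit{et al.} \cite{kousathanas}]\label{main}
Suppose that, for every $i$, $\delta_i=0$ and $\bT_i$ is sufficient for $\theta_i$. If $\bth^{(t)}$ follows the posterior, then $(\bth^{(t)},\bth^{(t+1)})$ is exchangeable. In particular, $\pi(\bth|\bs=\sobs)$ is stationary for \PaSS.
\end{thm}

The new proof is in the Appendix. Exchangeability of consecutive states is the same as detailed balance, so the statement includes everything that the original proof establishes.

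The ingredients of the new proof are known. Besides rejection sampling \cite{rubin,tavare}, it uses the symmetry for which the Hastings rule was designed \cite{hastings,tierney98} and the description of a reversible step as an exchangeable pair, familiar from Stein's method \cite{stein}. Geweke \cite{geweke} starts a sampler from a joint draw of parameter and data in order to test its implementation. The closest construction is the exchange algorithm of Murray \textit{et al.} \cite{murray}, which also attaches a data set to both the current and the proposed parameter, but which evaluates unnormalized likelihoods to decide whether to swap them. Our contribution is to obtain Theorem \ref{main} from such an experiment by reversing the order of conditioning. We have not seen this argument elsewhere.

Two small examples show how the theorem, here as in \cite{kousathanas}, has to be read. Neither is used in the proof.

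\subsection*{Toy model 1: A single Bernoulli trial}

Step 5 counts a failed simulation as an iteration spent at $\bth$. This is the chain whose kernel is analyzed in the Appendix of \cite{kousathanas}. The pseudocode there can also be read as restarting after a failed simulation without recording anything, and under that reading the theorem is false.

To see this, let $n=1$, let $\theta$ be uniform on $\{1/3,2/3\}$, and let $s=T_1$ be a Bernoulli variable with mean $\theta$, observed to be $1$. The posterior probabilities of the two values are $1/3$ and $2/3$. If we always propose the other value, then $h=1$. A record that omits failed simulations therefore alternates between the two values and gives each the weight $1/2$. This is the usual bias of a chain whose repeated states have been removed \cite{rosenthal}.

\subsection*{Toy model 2: Two binary parameters}

The hypotheses do not imply that the posterior is the only stationary distribution. Let $\bth$ be uniform on $\{0,1\}^2$, let $s$ be the indicator of $\theta_1=\theta_2$, and suppose that $s=1$ is observed. The statistics $T_1=T_2=s$ are sufficient. Yet the chain can leave neither $(0,0)$ nor $(1,1)$, because changing a single parameter produces $s=0$.

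Uniqueness follows once irreducibility is added. By Theorem 1 of \cite{tierney94}, if a chain has a stationary distribution $\mu$, and from every state reaches each set of positive $\mu$-measure with positive probability, then $\mu$ is its only stationary distribution. If it is also aperiodic, its law converges to $\mu$ in total variation from $\mu$-almost every starting point.

\section*{Conclusion}

The original proof of Theorem \ref{main} conditions on the data at the outset. This puts the current and the proposed parameter on an unequal footing, since one has matched all statistics and the other only $\bT_i$, and a chain of identities is needed to recover the symmetry between them. We arrive at the same symmetry by conditioning on the data last, so that it is never lost. The kernel with its rejection term, Bayes' formula with its normalizing constant, and the two factorizations of the likelihood all drop out. What remains is one use of the definition of $h$ and one use of the definition of sufficiency.

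The proof applies unchanged if $\theta_i$ is a block of parameters. It also applies if $\bT_i$ is allowed to depend on $\bth_{-i}$, as in \cite{clarte}, because the two parameter values then still face the same test.

\section*{Materials and methods}

\subsection*{Conventions}

Each $\theta_i$ ranges over a space with a $\sigma$-finite reference measure, such as Lebesgue or counting measure. The prior $\pi$ is a density for the product of these measures, and $q_i(\bth'|\bth)$ is the density of the new component $\theta_i'$. The density of a pair $(\bth,\bth')$ with $\bth_{-i}=\bth'_{-i}$ is taken in the coordinates $(\bth_{-i},\theta_i,\theta_i')$. A function of such a pair is \textit{symmetric} if swapping $\bth$ and $\bth'$ leaves it unchanged.

We set $h=1$ where its denominator vanishes, and require (\ref{suff}) only where the conditioning event has positive probability. The proof is worded for a proper prior and $\Prob(\bs=\sobs)>0$. The remark that follows it covers improper priors and likelihoods given as densities.

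\section*{Appendix}

\textbf{Proof for Theorem \ref{main}.} Fix $i$ and consider the following experiment. Draw $\bth$ from the prior and $\bth'$ from $q_i(\cdot|\bth)$. Given these, independently simulate $\bs$ at $\bth$, simulate $\bs'$ at $\bth'$, and toss the coin of step 4. Keep the run if it passes three filters:
\[
A:\ \text{heads},\qquad
B:\ \bT_i(\bs)=\bT_i(\bs')=\tobs,\qquad
C:\ \bs=\sobs.
\]
The runs kept are the same in whichever order the filters are applied.

\medskip

\textit{Order $C,B,A$.} Given $C$, the parameter $\bth$ follows the posterior. Since $\bs$ is independent of everything else given $\bth$, the proposal, its simulation and the coin are still generated as in the algorithm, and $B$ and $A$ are now its two conditions for acceptance. So the runs passing $C$ are updates of $\theta_i$ started from the posterior, and the runs kept are the accepted ones.

\medskip

\textit{Order $A,B,C$.} The pairs $(\bth,\bth')$ passing $A$ have the unnormalized density
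\[
\pi(\bth)q_i(\bth'|\bth)\,h(\bth,\bth')
=\min\big(\pi(\bth)q_i(\bth'|\bth),\ \pi(\bth')q_i(\bth|\bth')\big),
\]
which is symmetric. Each further filter multiplies this density by the probability of passing it, given the pair and the filters already passed. For $B$ this factor is symmetric, because $B$ puts the simulations at $\bth$ and $\bth'$ to the same test. For $C$ it is $g_i(\bth_{-i})$ by (\ref{suff}), and this is symmetric because $\bth_{-i}=\bth'_{-i}$. So the pairs kept have a symmetric density.

\medskip

Hence accepted updates contribute symmetrically to the joint law of the old and the new state. So do rejected updates, in which the two states are equal. The two states are therefore exchangeable for each $i$, and hence also when $i$ is drawn as in step 1. In particular, they have the same law. \hfill$\Box$

\bigskip

\textbf{Remark (improper priors and densities).} The proof normalizes only when it conditions on $C$. It therefore holds for an improper prior whenever the posterior is proper.

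Suppose next that $\Prob(\bs=\sobs|\bth)$ and $\Prob(\bT_i=\tobs|\bth)$ denote densities with respect to fixed $\sigma$-finite measures. Then (\ref{suff}) means that the first equals the second times $g_i(\bth_{-i})$. If the reference measure of $\bT_i$ gives no mass to $\tobs$, step 3 fails almost surely, so updates of $\theta_i$ never move and are trivially exchangeable. Otherwise, rescale that measure, and $g_i$ with it, so that $\tobs$ has mass one and the second density is a probability. Let $C$ now discard the run unless $\bT_i(\bs)=\tobs$, and give the remaining runs the weight $g_i(\bth_{-i})$. This filter again involves only $\bth$ and $\bs$. Applied first, it turns the prior into a multiple of the posterior, and applied last, it contributes the factor $g_i(\bth_{-i})$. Both halves of the proof thus stand as written.

\end{document}
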